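# A Short Proof of Active Set Size Control in the Pivoting Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

The pivoting meta algorithm (PM) of Wirth, Besançon, and Pokutta keeps at most $n+1$ vertices in the active set of a Frank-Wolfe-type method in $\mathbb R^n$. It also preserves every guarantee that is insensitive to how the iterates are represented. We give a short proof of this theorem from one invariant and one linear identity, with no appeal to linear programming. The printed algorithm needs two corrections, and the theorem is false if either is left out. The first restores a missing term in the weight of the entering vertex. The second handles updates that add one vertex while dropping another, and is not needed for the vanilla, away-step, or blended pairwise Frank-Wolfe algorithms. With both in place, we prove every assertion of the theorem for the whole class of algorithms it addresses.

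## 1 Introduction

Consider the problem

$$\min_{\mathbf x\in\mathcal C} f(\mathbf x) \tag{OPT}$$

of minimizing a smooth convex function over a compact convex set $\mathcal C\subseteq\mathbb R^n$. The Frank-Wolfe algorithm (FW) (Frank and Wolfe, 1956) approaches (OPT) by collecting vertices of $\mathcal C$ one at a time. Its away-step variant (AFW) (Wolfe, 1970; Lacoste-Julien and Jaggi, 2015) and its blended pairwise variant (BPFW) (Tsuji et al., 2022) store each iterate as a convex combination of these vertices. The vertices with positive weight form the *active set*. This set can grow in every iteration, although $n+1$ vertices always suffice (Carathéodory, 1907).

The textbook proof of Carathéodory's theorem shifts weight along a linear dependence until one coefficient vanishes (Rockafellar, 1970, Section 17). Beck and Shtern (2017) made this step incremental in their representation reduction scheme (IRR), and Gutman (2018) gave a modified version. Wirth et al. (2025) introduced PM, which performs the step as one pivot in a square matrix of fixed size. Their main result, Theorem 4.2, states that PM attains Carathéodory's bound and retains the guarantees of the underlying method. Their proof is the only one we know of. It sets up an auxiliary linear program and invokes the theory of the simplex method.

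### 1.1 Contributions

**A short proof.** We prove the main theorem (Theorem 4.3 below) from the relation $N\mathbf r=-\tilde{\mathbf v}$ that PM solves when a vertex $\mathbf v$ enters. Its last row shows that a pivot exists. Substituting it into the update shows that the iterate is unchanged and that the matrix stays invertible. Only basic linear algebra is used.

**Two corrections.** Read literally, the published theorem is false. The printed pivot discards the weight that the entering vertex already has. Once this is repaired, the pivot can still bring back a vertex that has just been dropped. We correct one line, add another, and give a counterexample for each omission. Corollary 4.4 states what holds without the added line, which includes the entire theorem for FW, AFW, and BPFW. These remarks concern the pseudocode only, and we make no claim about the accompanying software.

The proofs are in Appendix A and the counterexamples are in Appendix B.

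## 2 Preliminaries

Let $\mathcal V$ be the set of vertices (extreme points) of $\mathcal C$. We write $\Delta_{|\mathcal V|}$ for the set of finitely supported nonnegative vectors $\boldsymbol\alpha=(\alpha_{\mathbf s})_{\mathbf s\in\mathcal V}$ that sum to one. The $i$th unit vector is $\mathbf e_i$. Row $i$ and column $i$ of a matrix $M$ are $M_{i,:}$ and $M_{:,i}$. Inequalities between vectors hold entrywise.

Following Wirth et al. (2025), we define the *lift* of $\mathbf x\in\mathbb R^n$ and the matrix $D_n$ by

$$\tilde{\mathbf x}=\begin{pmatrix}\mathbf x\\0\\1\end{pmatrix}\in\mathbb R^{n+2},\qquad D_n=\begin{pmatrix}I_n&\mathbf 0\\ \mathbf 1^\top&1\\ \mathbf 1^\top&1\end{pmatrix}\in\mathbb R^{(n+2)\times(n+1)}.$$

A finitely supported $\boldsymbol\alpha\ge\mathbf 0$ *represents* $\mathbf x$ if $\sum_{\mathbf s}\alpha_{\mathbf s}\tilde{\mathbf s}=\tilde{\mathbf x}$. Equivalently, $\boldsymbol\alpha\in\Delta_{|\mathcal V|}$ and $\sum_{\mathbf s}\alpha_{\mathbf s}\mathbf s=\mathbf x$.

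**Definition 2.1** ($\mathcal U$-basis). A vector $\mathbf z\in\mathbb R^{n+2}$ is *artificial* if $z_{n+1}>0$ and $z_{n+2}\ge1$. For $\mathcal U\subseteq\mathcal V$, a *$\mathcal U$-basis* is an invertible $(n+2)\times(n+2)$ matrix whose non-artificial columns are exactly the lifts of the vertices in $\mathcal U$.

By invertibility, each of these lifts occurs exactly once.

## 3 Amenable algorithms

We recall two notions from Wirth et al. (2025, Section 3).

### 3.1 Carathéodory-amenable algorithms

A *convex-combination update* (CCU) receives a triple $(\boldsymbol\alpha,\mathcal S,\mathbf x)$ in which $\boldsymbol\alpha$ represents $\mathbf x$ and has support $\mathcal S$. It returns a triple $(\boldsymbol\beta,\mathcal T,\mathbf y)$ of the same kind with $|\mathcal T\setminus\mathcal S|\le1$. A *Carathéodory-amenable algorithm* (CA) starts at a vertex and performs one CCU per iteration.

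Adapting a term of Lacoste-Julien and Jaggi (2015), we call an update a *swap* if $\mathcal T\setminus\mathcal S$, $\mathcal S\setminus\mathcal T$, and $\mathcal S\cap\mathcal T$ are all nonempty. FW, AFW, and BPFW never swap. Indeed, a Frank-Wolfe step either drops no vertex or leaves a single vertex, while away steps and local pairwise steps add none.

### 3.2 Convex-combination-agnostic properties

Suppose that, after every update, we may replace $\boldsymbol\beta$ by any representation of the same point whose support lies in $\mathcal T$. A property of a CA is *convex-combination-agnostic* if it holds however these replacements are made.

This is Definition 3.1 of Wirth et al. (2025), where we read the printed $\mathcal T^{(t)}$ as the newly computed support $\mathcal T^{(t+1)}$, in agreement with their Theorem 4.2. Their main examples are convergence rates.

## 4 The pivoting meta algorithm

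PM follows each update with a call to the active set cleanup algorithm (ASC).

---

**Algorithm 1:** PM, with input $\mathbf x^{(0)}\in\mathcal V$ and output $(\boldsymbol\alpha^{(T)},\mathcal S^{(T)},\mathbf x^{(T)})$

1. $M^{(0)}\gets(\tilde{\mathbf x}^{(0)},D_n)$, $\ \mathcal S^{(0)}\gets\{\mathbf x^{(0)}\}$, $\ \boldsymbol\alpha^{(0)}\gets$ unit weight on $\mathbf x^{(0)}$
2. **for** $t=0,\dots,T-1$:
3. $\quad(\boldsymbol\beta^{(t+1)},\mathcal T^{(t+1)},\mathbf x^{(t+1)})\gets\mathrm{CCU}(\boldsymbol\alpha^{(t)},\mathcal S^{(t)},\mathbf x^{(t)})$
4. $\quad(M^{(t+1)},\boldsymbol\alpha^{(t+1)},\mathcal S^{(t+1)})\gets\mathrm{ASC}(M^{(t)},\boldsymbol\beta^{(t+1)},\mathcal T^{(t+1)},\mathcal T^{(t+1)}\setminus\mathcal S^{(t)})$

---

ASC *retires* vertices of weight zero by the following operation, which is Lines 14–15 of Algorithm 5 in Wirth et al. (2025).

> $\mathrm{RET}(Q,\boldsymbol\lambda)$: choose $\ell$ with $Q_{n+1,\ell}\ne0$, add $Q_{:,\ell}$ to every column $i$ with $Q_{n+1,i}=\lambda_i=0$, and return the resulting matrix.

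---

**Algorithm 2:** $(M,\boldsymbol\alpha,\mathcal S)=\mathrm{ASC}(N,\boldsymbol\beta,\mathcal T,\mathcal D)$

1. for $1\le i\le n+2$: $\ \mu_i\gets\beta_{\mathbf s}$ if $N_{:,i}=\tilde{\mathbf s}$ with $\mathbf s\in\mathcal T$, and $\mu_i\gets0$ otherwise
2. $N\gets\mathrm{RET}(N,\boldsymbol\mu)$ $\qquad\triangleright$ *added*
3. **if** $\mathcal D=\emptyset$: $\ (Q,\boldsymbol\lambda)\gets(N,\boldsymbol\mu)$
4. **else**, with $\mathcal D=\{\mathbf v\}$:
5. $\quad\mathbf r\gets-N^{-1}\tilde{\mathbf v}$
6. $\quad$ choose $k\in\operatorname{argmin}_{i:\,r_i<0}(-\mu_i/r_i)$ and set $\theta\gets-\mu_k/r_k$
7. $\quad\lambda_i\gets\mu_i+\theta r_i$ for $i\ne k$, and $\lambda_k\gets\beta_{\mathbf v}+\theta$ $\qquad\triangleright$ *corrected*
8. $\quad Q\gets N$ with column $k$ replaced by $\tilde{\mathbf v}$
9. $M\gets\mathrm{RET}(Q,\boldsymbol\lambda)$
10. for $\mathbf s\in\mathcal V$: $\ \alpha_{\mathbf s}\gets\lambda_i$ if $M_{:,i}=\tilde{\mathbf s}$ for some $i$, and $\alpha_{\mathbf s}\gets0$ otherwise
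11. $\mathcal S\gets\{\mathbf s\in\mathcal V\mid\alpha_{\mathbf s}>0\}$

---

Up to notation, Algorithm 2 differs from the original in the two marked lines only. The original has no Line 2, and it sets $\lambda_k\gets\theta$.

The invariant is that $M^{(t)}$ is an $\mathcal S^{(t)}$-basis. We first record the effect of retiring vertices.

**Lemma 4.1** (Properties of RET). *Let $Q$ be a $\mathcal U$-basis and let $\boldsymbol\lambda\in\mathbb R^{n+2}_{\ge0}$. Then $|\mathcal U|\le n+1$, the matrix $M=\mathrm{RET}(Q,\boldsymbol\lambda)$ is well defined, and $M\boldsymbol\lambda=Q\boldsymbol\lambda$. Moreover, $M$ is a $\mathcal U'$-basis, where $\mathcal U'$ consists of the vertices of $\mathcal U$ whose columns have positive weight in $\boldsymbol\lambda$.*

The next statement is the induction step.

**Proposition 4.2** (Properties of ASC). *Let $N$ be a $\mathcal U$-basis and let $\boldsymbol\beta$ represent $\mathbf x$ with support $\mathcal T$. Suppose that $\mathcal D=\mathcal T\setminus\mathcal U$ has at most one element. Then $(M,\boldsymbol\alpha,\mathcal S)=\mathrm{ASC}(N,\boldsymbol\beta,\mathcal T,\mathcal D)$ is well defined, $\boldsymbol\alpha$ represents $\mathbf x$ with support $\mathcal S\subseteq\mathcal T$, and $M$ is an $\mathcal S$-basis.*

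This yields all assertions of Wirth et al. (2025, Theorem 4.2).

**Theorem 4.3** (Properties of PM). *Apply PM to any CA on a compact convex set $\mathcal C\subseteq\mathbb R^n$, starting at $\mathbf x^{(0)}\in\mathcal V$. Put $\boldsymbol\beta^{(0)}=\boldsymbol\alpha^{(0)}$ and $\mathcal T^{(0)}=\mathcal S^{(0)}$. The run is well defined, and for $0\le t\le T$:*

1. *$\boldsymbol\alpha^{(t)}$ lies in $\Delta_{|\mathcal V|}$ and has support $\mathcal S^{(t)}$;*
2. *$M^{(t)}$ is invertible, with $M^{(t)}_{n+1,:}\ge\mathbf 0^\top$ and $M^{(t)}_{n+2,:}\ge\mathbf 1^\top$;*
3. *$\mathbf x^{(t)}=\sum_{\mathbf s\in\mathcal T^{(t)}}\beta^{(t)}_{\mathbf s}\mathbf s=\sum_{\mathbf s\in\mathcal S^{(t)}}\alpha^{(t)}_{\mathbf s}\mathbf s$;*
4. *$\mathcal S^{(t)}\subseteq\mathcal T^{(t)}$ and $|\mathcal S^{(t)}|\le n+1$.*

*In addition, every convex-combination-agnostic property of the CA holds for the output of PM.*

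The same proof covers the algorithm in which only the weight $\lambda_k$ is corrected.

**Corollary 4.4** (PM without the added line). *Omit Line 2 of ASC. Then Theorem 4.3 holds in full for every CA that never swaps, including FW, AFW, and BPFW. For an arbitrary CA, the run is still well defined, Properties 1–3 hold, and $|\mathcal S^{(t)}|\le n+1$.*

The two remaining assertions can fail after a swap, as Example B.2 shows.

### 4.1 Comparison to earlier proofs

The three hypotheses of Wirth et al. (2025, Proposition 4.1) amount to $N$ being a $(\mathcal T\setminus\mathcal D)$-basis. The content of our invariant is therefore theirs. So is the use of row $n+1$ to keep weight off the artificial columns. The ratio test is the classical Carathéodory step, as in IRR.

The saving lies in how the pivot is verified. The original proof introduces a linear program over a polyhedron in $\mathbb R^{n+3}$ and obtains the pivot by contradiction from the boundedness of that polyhedron. It then cites the simplex method's change-of-basis theorem (Bertsimas and Tsitsiklis, 1997, Theorem 3.2) twice. It tracks six conclusions, three of which are proved separately in each branch. Here, the linear program, the boundedness argument, and both citations are replaced by three one-line consequences of $N\mathbf r=-\tilde{\mathbf v}$.

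The comparison also locates the two errors. First, the change-of-basis theorem starts from a basic solution, in which the entering variable is zero. In ASC, that variable starts at $\beta_{\mathbf v}>0$. Second, the induction supplies an $\mathcal S^{(t)}$-basis, whereas the original proposition requires an $(\mathcal S^{(t)}\cap\mathcal T^{(t+1)})$-basis. Line 2 converts the former into the latter.

## 5 Active set identification results

The refined bounds of Wirth et al. (2025, Theorem 5.1 and Corollary 5.2) follow from the invariant by their linear independence argument.

**Corollary 5.1.** *With or without Line 2 of ASC, every $\mathcal S^{(t)}$ is affinely independent. Hence $|\mathcal S^{(t)}|\le\dim(\mathcal C^*)+1$ whenever $\mathcal S^{(t)}\subseteq\mathcal C^*\subseteq\mathcal C$. This applies to $\mathcal C^*=\mathcal C$ and to every face of $\mathcal C$ that contains $\mathbf x^{(t)}$.*

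## A Missing proofs

**Proof of Lemma 4.1.** Row $n+1$ of the invertible matrix $Q$ is nonzero, so $\ell$ exists. Column $\ell$ is not a lift, so it is artificial, and at most $n+1$ columns remain for $\mathcal U$. Adding column $\ell$ to the lifts of weight zero makes them artificial and changes neither $\det Q$ nor $Q\boldsymbol\lambda$. ∎

**Proof of Proposition 4.2.** By Lemma 4.1, after Line 2 the matrix $N$ is a $(\mathcal T\setminus\mathcal D)$-basis and $N\boldsymbol\mu=\sum_{\mathbf s\in\mathcal T\setminus\mathcal D}\beta_{\mathbf s}\tilde{\mathbf s}$. We claim that

$$\boldsymbol\lambda\ge\mathbf 0,\qquad Q\boldsymbol\lambda=\tilde{\mathbf x},\qquad Q\text{ is a }\mathcal W\text{-basis for some }\mathcal W\subseteq\mathcal T. \tag{A.1}$$

For $\mathcal D=\emptyset$, this is the preceding statement.

For $\mathcal D=\{\mathbf v\}$, the last row of $N\mathbf r=-\tilde{\mathbf v}$ has positive coefficients and right-hand side $-1$. Thus some $r_i$ is negative, and $k$ exists. By Line 6, $\theta\ge0$, and $\boldsymbol\mu+\theta\mathbf r$ is nonnegative with $k$th entry zero. Hence $\boldsymbol\lambda\ge\mathbf 0$ and

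$$Q\boldsymbol\lambda=N(\boldsymbol\mu+\theta\mathbf r)+(\beta_{\mathbf v}+\theta)\tilde{\mathbf v}=N\boldsymbol\mu+\beta_{\mathbf v}\tilde{\mathbf v}=\tilde{\mathbf x}.$$

The only new column of $Q$ is $\tilde{\mathbf v}=-N\mathbf r$, so $\det Q=-r_k\det N\ne0$. This proves (A.1).

By Lemma 4.1 and Lines 10–11, $M$ is an $\mathcal S$-basis with $\mathcal S\subseteq\mathcal W$, and $M\boldsymbol\lambda=\tilde{\mathbf x}$. Row $n+1$ of this equation writes $0$ as a sum of nonnegative terms, so $\boldsymbol\lambda$ vanishes on the artificial columns. The equation therefore reads $\sum_{\mathbf s\in\mathcal S}\alpha_{\mathbf s}\tilde{\mathbf s}=\tilde{\mathbf x}$. ∎

**Proof of Theorem 4.3.** We show by induction that $\boldsymbol\alpha^{(t)}$ represents $\mathbf x^{(t)}$ with support $\mathcal S^{(t)}\subseteq\mathcal T^{(t)}$, and that $M^{(t)}$ is an $\mathcal S^{(t)}$-basis.

For $t=0$, the columns of $D_n$ are artificial, and only invertibility needs checking. If $M^{(0)}\mathbf z=\mathbf 0$, the difference of the last two rows gives $z_1=0$. The first $n+1$ rows of $D_n$ form a triangular matrix with unit diagonal, so $\mathbf z=\mathbf 0$. The induction step is Proposition 4.2 with $\mathcal U=\mathcal S^{(t)}$.

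Properties 1–4 now follow from the definitions and the size bound in Lemma 4.1. Properties 1, 3, and 4 say that PM makes replacements of the kind allowed in Section 3.2, which gives the final assertion. ∎

This completes the proof of the main theorem. We turn to the two corollaries.

**Proof of Corollary 4.4.** Without Line 2, the matrix $N$ remains a $\mathcal U$-basis, and the formula for $N\boldsymbol\mu$ holds by Line 1. The proof of Proposition 4.2 then applies with $\mathcal W\subseteq\mathcal U\cup\mathcal T$ in (A.1). It gives every conclusion, with $\mathcal S\subseteq\mathcal T$ weakened to $\mathcal S\subseteq\mathcal U\cup\mathcal T$. The same induction proves the claim for arbitrary CAs.

If the update is not a swap, one of the following cases occurs:

- $\mathcal U\subseteq\mathcal T$, so that $\mathcal U\cup\mathcal T=\mathcal T$.
- $\mathcal D=\emptyset$, so that $\boldsymbol\lambda=\boldsymbol\mu$ and $\mathcal S=\mathcal T$.
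- $\mathcal U\cap\mathcal T=\emptyset$, so that $\boldsymbol\mu=\mathbf 0$, $\theta=0$, and $\mathcal S=\{\mathbf v\}=\mathcal T$.

In each case $\mathcal S\subseteq\mathcal T$, and the proof of Theorem 4.3 applies unchanged. ∎

**Proof of Corollary 5.1.** The lifts of the vertices in $\mathcal S^{(t)}$ are distinct columns of an invertible matrix. They are thus linearly independent, which means that $\mathcal S^{(t)}$ is affinely independent. For the last claim, a face that contains a convex combination of vertices contains every vertex of positive weight in it. ∎

## B Necessity of the corrections

**Example B.1** (The entering weight). Let $\mathcal C=[0,1]$ and $\mathbf x^{(0)}=0$. Let the first update move halfway to $\mathbf v=1$. Line 2 changes nothing, and

$$N=\begin{pmatrix}0&1&0\\0&1&1\\1&1&1\end{pmatrix},\qquad\boldsymbol\mu=\begin{pmatrix}1/2\\0\\0\end{pmatrix},\qquad\mathbf r=\begin{pmatrix}-1\\-1\\1\end{pmatrix}.$$

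Thus $k=2$ and $\theta=0$. The printed rule $\lambda_k\gets\theta$ returns weights that sum to $1/2$, violating Property 1. The correction is forced: since $Q$ is invertible, the vector in Line 7 is the only solution of $Q\boldsymbol\lambda=\tilde{\mathbf x}$, an equation that the original proof also asserts.

**Example B.2** (A dropped vertex returns). Keep the corrected Line 7 but omit Line 2. Let $\mathcal C=[0,1]^2$, with vertices

$$\mathbf a=(0,0),\qquad\mathbf b=(1,0),\qquad\mathbf c=(0,1),\qquad\mathbf v=(1,1).$$

Consider a CA that starts at $\mathbf a$ and makes $T=3$ updates. The first two are Frank-Wolfe steps, towards $\mathbf b$ with step size $1/2$ and towards $\mathbf c$ with step size $1/3$. Neither is a swap, so the cleanup does not enlarge the support. Since $\mathbf a,\mathbf b,\mathbf c$ are affinely independent, it leaves the weights unchanged. Hence each of these vertices has weight $1/3$, and $M^{(2)}$ is an $\{\mathbf a,\mathbf b,\mathbf c\}$-basis.

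The third update is the pairwise step that moves all the weight of $\mathbf a$ to $\mathbf v$, so $\mathcal T^{(3)}=\{\mathbf b,\mathbf c,\mathbf v\}$. We have $\tilde{\mathbf v}=\tilde{\mathbf b}+\tilde{\mathbf c}-\tilde{\mathbf a}$. The vector $\mathbf r$ therefore has entries $1,-1,-1$ at the columns of $\mathbf a,\mathbf b,\mathbf c$, and $0$ at the artificial column. It follows that $\theta=1/3$ and

$$\alpha^{(3)}_{\mathbf a}=\tfrac13,\qquad\alpha^{(3)}_{\mathbf v}=\tfrac23,\qquad\mathcal S^{(3)}=\{\mathbf a,\mathbf v\}\not\subseteq\mathcal T^{(3)}.$$

The inclusion in Property 4 fails. So does the final assertion of the theorem, because "$\mathbf a$ is not in the final active set" is a convex-combination-agnostic property of this CA.
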